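# Beyond the Monotone Closure: Value-Oracle Bounds for Submodular Minimization with an Exact Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation guarantees for monotone submodular minimization carry over to non-monotone objectives when the feasible sets are closed under taking supersets. We determine what happens for the simplest constraint without this property, $|X|=k$. For non-negative submodular functions on $n$ elements, and in the worst case over $k$, the best factor achievable with polynomially many value queries is $n^{3/4}$, up to logarithmic factors. For the monotone closure $|X|\ge k$, the corresponding factor is $n^{1/2}$. Our lower bound holds for randomized algorithms and every $k$ between $n/4$ and $3n/4$. Our upper bound is deterministic, holds for every $k$, and meets the constraint exactly. It limits only the number of queries, since obtaining any finite factor in polynomial time is NP-hard.

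## 1 INTRODUCTION

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T\subseteq V$. For a non-negative submodular $f$, not necessarily monotone, we compare

$$\text{Problem 1: }\min_{|X|\ge k}f(X),\qquad\qquad \text{Problem 2: }\min_{|X|=k}f(X).$$

Iyer, Jegelka and Bilmes [6] approach constraints like the second by relaxing them to their up-monotone closure, here the first, and then pruning the solution. Pruning is harmless when $f$ is monotone. They also show that their guarantees extend to non-monotone $f$ when the constraint is itself up-monotone [6, Lemma 3]. We ask how far such guarantees can be pushed when neither the objective nor the constraint is monotone.

**Applications.** Problem 2 arises when a cut or a cluster must have a prescribed size. It includes minimum bisection in undirected graphs, directed graphs and hypergraphs, as well as binary segmentation with a prescribed foreground area.

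**Previous Work.** Svitkina and Fleischer [10] prove that polynomially many queries cannot beat the factor $\Omega(\sqrt{n/\log n})$ for Problem 1. Their instances are monotone, so the bound also applies to Problem 2. They give bicriteria algorithms of the same order, which may violate the size constraint. The approximation of Goemans et al. [4], combined with the reduction in [6], solves Problem 1 within $O(\sqrt n\log n)$.

Less is known about Problem 2. The minimum norm base solves it exactly for certain values of $k$ that depend on $f$ [8]. Prescribing $|X|$ modulo a fixed prime power is also tractable [9]. For general $k$, the best earlier factor we know of is $n^2/4$. It is obtained by exhaustively minimizing the directed cut approximation of Devanur et al. [1].

| Constraint | Objective | Lower bound | Upper bound |
|---|---|---|---|
| size exactly $k$ | monotone | $\Omega(\sqrt{n/\log n})$ [10] | $O(\sqrt n\log n)$ [4] |
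| size at least $k$ | general | $\Omega(\sqrt{n/\log n})$ [10] | $O(\sqrt n\log n)$ [4, 6] |
| size exactly $k$, earlier work | general | $\Omega(\sqrt{n/\log n})$ [10] | $n^2/4$ [1] |
| size exactly $k$, **this paper** | general | $\Omega(n^{3/4}/\log^{5/4}n)$ | $O(n^{3/4}\log^5 n)$ |

Table 1: Approximation factors for non-negative submodular objectives with polynomially many value queries, in the worst case over $k$. Running time is unrestricted.

We show that the exponent of Problem 2 is $3/4$ (Table 1). For the lower bound, we multiply two monotone instances, one on the chosen elements and one on the omitted elements. A single size constraint keeps both instances hard if the elements of the second are tied into bundles of size about $\sqrt n$. The two instances then contribute $n^{1/2}$ and $n^{1/4}$.

Most of our work goes into showing that no construction does substantially better. We compute polynomially many sets and prove that an inexpensive combination of them by unions and intersections has exactly $k$ elements. Reaching the exact size requires an argument about subset sums.

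**Paper Roadmap.** Section 2 describes the model. Section 3 proves the lower bound (Theorem 1) and shows that the exponent $3/4$ cannot be achieved for general matroid bases. Section 4 proves the upper bound (Theorem 2), with the subset sum argument in Appendix A.

## 2 THE ORACLE MODEL

An algorithm accesses $f$ by querying values $f(S)$ and must output a feasible set. We count only queries. A submodular function can be minimized over an interval $\{S:X\subseteq S\subseteq Y\}$ with polynomially many queries, and its unique largest minimizer there can be found in the same way [5].

Directed cut functions are submodular. So is the indicator that $S$ *splits* a fixed set, meaning that $S$ contains some but not all of its elements. Every non-negative submodular $f$ satisfies

$$\max\{f(S\cup T),\,f(S\cap T)\}\le f(S)+f(T).\tag{1}$$

The following standard reduction explains why we leave the running time unrestricted.

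**Proposition 1.** *It is NP-hard to decide whether the optimum of Problem 2 is zero, even for explicitly given $f$.*

*Proof.* Take a graph with $\mu$ edges and a clique size $t$ with $\binom t2\le\mu$. Create one element per edge and a bundle of $\mu+1$ elements per vertex. Draw arcs from each edge element to the elements in the bundles of its endpoints. Let $f(S)$ be the number of split bundles plus the number of arcs leaving $S$. A set of value zero and size $t(\mu+1)+\binom t2$ is precisely a choice of $t$ vertices and $\binom t2$ edges among them. □

## 3 LOWER BOUNDS

### 3.1 PRODUCTS OF MONOTONE INSTANCES

The next construction generalizes the product of two indicators used in [1].

**Lemma 1.** *Let $\psi_1,\psi_2$ be non-negative, nondecreasing submodular functions on disjoint sets $V_1,V_2\subseteq V$. Then $S\mapsto\psi_1(S\cap V_1)\,\psi_2(V_2\setminus S)$ is submodular.*

*Proof.* Write $\psi(u\mid X)=\psi(X+u)-\psi(X)$. The gain of $u\in V_1\setminus S$ is $\psi_1(u\mid S\cap V_1)\,\psi_2(V_2\setminus S)$. Both factors are non-negative and nonincreasing in $S$. The gain of $v\in V_2\setminus S$ is the negative of $\psi_1(S\cap V_1)\,\psi_2(v\mid V_2\setminus(S+v))$. Here both factors are non-negative and nondecreasing in $S$. Hence all gains are nonincreasing. □

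Fix positive integers $s,\Delta_1,\Delta_2$. For $i=1,2$, let $V_i$ consist of $r_i=s\Delta_i$ disjoint groups of $\Delta_i$ elements. A *transversal* of $V_i$ contains exactly one element from each group. We apply Lemma 1 to the planted matroid functions of [4, 10].

**Lemma 2.** *Let $\mathcal C\subseteq2^V$, and let $\pi:2^V\to\mathbb Z_{\ge0}$ be submodular with $\pi(\emptyset)=0$. Suppose that*

*(a) every $S\in\mathcal C$ with $\pi(S)=0$ has $|S\cap V_1|\ge r_1$ and $|V_2\setminus S|\ge r_2$;*

*(b) for all transversals $R_1,R_2$, some $S\in\mathcal C$ with $\pi(S)=0$ has $S\cap V_1=R_1$ and $V_2\setminus S=R_2$.*

*Then for every randomized algorithm making at most $2^s$ queries, there is a non-negative submodular $f$ with $f(\emptyset)=0$ and $\min_{\mathcal C}f>0$ on which, with probability at least $9/10$, the output has value at least $(\Delta_1\Delta_2/36)\min_{\mathcal C}f$.*

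*Proof.* Choose uniformly random transversals $R_1,R_2$, and define the matroid rank functions

$$\psi_i^0(X)=\min\{|X|,r_i\},\qquad \psi_i(X)=\min\{|X|,\ r_i,\ 6s+|X\setminus R_i|\}.$$

Let $f(S)=\psi_1(S\cap V_1)\psi_2(V_2\setminus S)+r_1r_2\pi(S)$, and define $f^0$ in the same way from $\psi_1^0,\psi_2^0$. Both are submodular by Lemma 1. By (a), $f^0\ge r_1r_2$ and $f\ge1$ on $\mathcal C$. By (b), $\min_{\mathcal C}f\le36s^2$.

Fix $X\subseteq V_i$ and a subset $X_0\subseteq X$ of size $\min\{|X|,r_i\}$. If $\psi_i(X)\ne\psi_i^0(X)$, then $6s+|X_0\setminus R_i|<|X_0|$, so $|X_0\cap R_i|>6s$. This has probability at most

$$\binom{r_i}{6s}\Delta_i^{-6s}\le(e/6)^{6s}\le2^{-6s}.$$

Fix the algorithm's random bits and run it on $f^0$. Except with probability $2(2^s+1)2^{-6s}<1/10$, the functions $f$ and $f^0$ agree on all its queries and on its output. In that event it returns the same set on $f$, with value at least $r_1r_2=s^2\Delta_1\Delta_2$. Averaging gives a fixed choice of $R_1,R_2$. □

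### 3.2 CARDINALITY CONSTRAINTS

**Theorem 1.** *Let $n/4\le k\le3n/4$, and let $s$ be an integer with $1\le s\le n^{1/3}/4$. For every randomized algorithm for Problem 2 making at most $2^s$ queries, there is a non-negative submodular $f$ with $f(\emptyset)=0$ on which its approximation factor is $\Omega(n^{3/4}/s^{5/4})$ with probability at least $9/10$.*

*Proof.* Set

$$\Delta_1=\big\lfloor\sqrt{n/(8s)}\big\rfloor,\qquad \omega=r_1+1,\qquad \Delta_2=\big\lfloor\sqrt{n/(8s\omega)}\big\rfloor .$$

We have $\Delta_1\ge1$ and $\omega\le2s\Delta_1\le\sqrt{ns}$. Since $n\ge64s^3$, it follows that $\Delta_2\ge1$ and $\Delta_1\Delta_2=\Omega(n^{3/4}/s^{5/4})$.

Place each element of $V_2$ in a bundle of its own, together with $\omega-1$ new elements. The bundles and $V_1$ use at most $n/4$ elements. Let $k_0=r_1+\omega(|V_2|-r_2)$, so that $0\le k_0\le n/4$. Divide the unused elements into a set $I$ of size $k-k_0$ and a remainder $O$. For $S\ne\emptyset$, define

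$$\pi(S)=|I\setminus S|+|O\cap S|+\#\{\text{bundles split by }S\},$$

and set $\pi(\emptyset)=0$. Lowering the value at $\emptyset$ preserves submodularity, so $\pi$ is submodular.

Suppose $S\neq\emptyset$ and $\pi(S)=0$. Then $|S|=k$ is equivalent to

$$|S\cap V_1|-r_1=\omega\,\big(|V_2\setminus S|-r_2\big).$$

The left side exceeds $-\omega$, so both sides must be non-negative. This proves (a). For (b), take $I$, $R_1$, and the bundles of the elements of $V_2\setminus R_2$. Lemma 2 completes the proof. □

Polynomially many queries correspond to $s=O(\log n)$, which gives the entry in Table 1.

In these instances $f(I)=f(V\setminus O)=0$ and $|I|\le k\le|V\setminus O|$. Both monotone closures of the constraint therefore have optimum zero. By convexity, so does the Lovász extension over $\{x\in[0,1]^V:\sum_ix_i=k\}$.

### 3.3 MATROID BASES, TREES AND MATCHINGS

The bundles were needed to enforce two size conditions with one equation. Richer constraints enforce both directly.

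**Corollary 1.** *For all integers $s\ge1$ and $\Delta\ge3$, each of the following constraints has an instance with $n=\Theta(s\Delta^2)$ elements on which minimizing non-negative submodular functions with $2^s$ queries incurs a factor $\Omega(n/s)$: bases of a partition matroid with two parts, spanning trees of a multigraph, and perfect matchings.*

*Proof.* Apply Lemma 2 with $\pi=0$ and $\Delta_1=\Delta_2=\Delta$. For the partition matroid, require $r_1$ elements of $V_1$ and $|V_2|-r_2$ elements of $V_2$.

For trees, make each group of $V_1$ a class of parallel edges and each group of $V_2$ a cycle. Join these pieces at one common vertex.

For matchings, use one component per group, consisting of two vertices joined by $\Delta$ internally disjoint paths of length three. A perfect matching uses the outer edges of one path and the middle edges of all others. Let the groups of $V_1$ consist of first edges and the groups of $V_2$ of middle edges. □

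## 4 A MATCHING UPPER BOUND

**Theorem 2.** *There is a deterministic algorithm that, given $k$ and a value oracle for a non-negative submodular $f$, makes polynomially many queries and returns a set $S$ with $|S|=k$ and*

$$f(S)\le O(n^{3/4}\log^5n)\cdot\min_{|X|=k}f(X).$$

*Its running time may be exponential.*

We may assume that $0<k<n$ and that $n$ exceeds a suitable constant. Fix an optimal set $R$. All implied constants in the proof are absolute.

### 4.1 BLOCKS AND FORMULAS

**Scaling.** Following [1], let $T_{uv}$ minimize $f$ among the sets containing $u$ but not $v$, and write $\mu_{uv}=f(T_{uv})$. Every $S\notin\{\emptyset,V\}$ equals $\bigcup_{u\in S}\bigcap_{v\notin S}T_{uv}$. By (1),

$$\max_{u\in S,v\notin S}\mu_{uv}\ \le\ f(S)\ \le\ n^2\max_{u\in S,v\notin S}\mu_{uv}.$$

The numbers $\mu_{uv}$ thus identify all feasible sets of value zero, which settles the case $f(R)=0$. Otherwise, one of the numbers $\tau=2^j\mu_{uv}>0$ with $0\le j\le\lceil2\log_2n\rceil$ lies in $[f(R),2f(R)]$. We try them all and analyze that one. After dividing $f$ by $\tau$, we have $f(R)\le1$.

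**Blocks.** Write $u\to v$ if $\mu_{uv}>1$, that is, if every set of value at most 1 that contains $u$ also contains $v$. Call two elements equivalent if no set of value at most 1 separates them. The equivalence classes are the *blocks*. Let $E$ be the set of blocks, and let the *weight* $w(e)$ be the size of block $e$.

We identify subsets of $E$ with their unions. Every set of value at most 1, including $R$, is then a subset of $E$, and $\to$ is well defined on blocks. For $S\subseteq E$, let

$$g(S)=f(S)+n^2\cdot\#\{(u,v)\in S\times(E\setminus S):u\to v\}.$$

This function is submodular and at least $f$. It equals $f$ on all sets with $f(S)\le1$. We call the sets $T_{uv}$ of value at most 1 *separators*. Any two blocks are distinguished by some separator. Moreover,

$$u\in S,\ v\notin S,\ g(S)<n^2\quad\Longrightarrow\quad\text{some separator contains }u\text{ but not }v.\tag{2}$$

**Formulas.** We compute a *dictionary* of polynomially many subsets of $E$, without knowing $R$. It consists of the separators and the sets specified in the proofs of Lemmas 4 and 6.

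Consider formulas built by unions and intersections from dictionary sets and the constants $\emptyset,E$. Each occurrence of a dictionary set $T$ costs $g(T)$, and constants are free. Let $c(S)$ be the least cost of a formula for $S$. If $S\notin\{\emptyset,E\}$, the constants can be eliminated, and (1) gives $f(S)\le g(S)\le c(S)$.

**Algorithm 1** Minimization over sets of size $k$

1. Compute all $T_{uv}$. If they reveal a set of size $k$ and value zero, return it.
2. For each scale $\tau$, compute the blocks, the dictionary, and the values of $g$ on the dictionary.
3. For each $\tau$, find by exhaustive search a set $S\subseteq E$ of weight $k$ and least cost, if one exists.
4. Query these sets and return the best.

It remains to show that some set of weight $k$ has cost $O(n^{3/4}\log^5n)$. This is an existence statement, so the formula we exhibit may depend on $R$.

**Duality.** The *dual* of a statement or construction replaces $g(S)$ by $g(E\setminus S)$, complements $R$ and the sets used in formulas, and exchanges unions with intersections. We include in the dictionary the sets produced by the dual constructions.

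### 4.2 SEPARATING SETS

The first lemma is a version of the square-root bound on witness sets of Kushilevitz et al. [7].

**Lemma 3.** *From the separators we can compute a set $E^*$ of at most $\sqrt n$ blocks such that every $e\notin E^*$ lies in a set $C_e$ with $c(C_e)\le2\sqrt n$ and $c(C_e-e)\le2\sqrt n$.*

*Proof.* Start with the single cell $E$. While a separator divides some cell into two parts that each have at least $\sqrt n$ blocks, divide that cell. This ends with at most $\sqrt n$ cells, after at most $\sqrt n-1$ divisions.

Call $e$ *good* if, for some separator, the part of its cell containing $e$ has fewer than $\sqrt n$ blocks. Two blocks of the same cell are distinguished by a separator, and one of the resulting parts is small. Each cell therefore has at most one block that is not good. These blocks form $E^*$.

A good block $e$ is distinguished from all others by at most $2\sqrt n$ separators. These are the ones defining the cells, the one defining its small part, and one for each other block of that part. Let $C_e$ be the intersection of those that contain $e$. Intersecting $C_e$ with the union of the remaining ones gives $C_e-e$. □

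Let $E_t=\{e:w(e)>t\}$, so that $|E_t|\le n/t$ for $t>0$. Let $\mathcal K$ consist of $E$, $E^*$, the singletons, and the sets $E_t$. This family has $O(n)$ members.

**Lemma 4.** *For all $G,H\in\mathcal K$, there is a set $S$ with $R\cap G\subseteq S$, $S\cap H\subseteq R$, and $c(S)=O(\sqrt{|G||H|}\log n)$.*

*Proof.* For $x\in\{1,\dots,n\}$, put $h_x(T)=g(T)-\frac2x|T\cap G|$. For each $v\in H$, add to the dictionary the largest minimizer $T_v^x$ of $h_x$ among the sets avoiding $v$.

For $X\subseteq R\cap G$ and $Y\subseteq H\setminus R$, let $\operatorname{sep}(X,Y)$ be the least cost of a set that contains $X$ and avoids $Y$. It is zero if $X$ or $Y$ is empty. Otherwise let $x=|X|$ and $y=|Y|$, and let $R'$ minimize $h_x$ among the subsets of $R$. From $h_x(R')\le h_x(R)$ and $g(R)\le1$ we get $|(R\setminus R')\cap G|\le x/2$.

We use the nesting of minimizers, as in [11]. For $v\in Y$,

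$$h_x(T_v^x\cup R')\le h_x(T_v^x)+h_x(R')-h_x(T_v^x\cap R')\le h_x(T_v^x).$$

Since $T_v^x\cup R'$ avoids $v$, maximality gives $R'\subseteq T_v^x$. Also $h_x(T_v^x)\le h_x(R)$, so

$$g(T_v^x)\le1+\tfrac2x(|G|-x)\le2|G|/x.$$

Thus $\bigcap_{v\in Y}T_v^x$ avoids $Y$ and contains at least half of $X$. This gives the first inequality below, and its dual gives the second:

$$\operatorname{sep}(X,Y)\le\frac{2y|G|}x+\operatorname{sep}(X',Y),\qquad \operatorname{sep}(X,Y)\le\frac{2x|H|}y+\operatorname{sep}(X,Y').$$

Here $X'\subseteq X$ and $Y'\subseteq Y$ satisfy $|X'|\le x/2$ and $|Y'|\le y/2$. The two additive terms have product $4|G||H|$, so the smaller is at most $2\sqrt{|G||H|}$. Start from $X=R\cap G$ and $Y=H\setminus R$, and always use the smaller term. One side becomes empty within $O(\log n)$ steps. □

**Corollary 2.** *The following statements and their duals hold.*

*(a) Each $u\in R$ lies in a subset of $R$ of cost $O(\sqrt n\log n)$.*

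*(b) Some set $Q_0$ of cost $O(n^{3/4}\log n)$ agrees with $R$ on all blocks of weight greater than $n^{1/4}$.*

*(c) If $b\ge1$ and $X\subseteq R$ has $O(b\log n)$ blocks, then some $Z\supseteq X$ of cost $O(n^{3/4}\log^2n)$ satisfies $Z\cap E_{b/2}\subseteq R$.*

*Proof.* For (a), take $G=\{u\}$ and $H=E$. For (b), take $G=H=E_{n^{1/4}}$.

For (c), take $H=E_{b/2}$. If $b\le\sqrt n$, use $G=\{u\}$ for each $u\in X$ and take the union, at cost $O(\sqrt{nb}\log^2n)$. If $b>\sqrt n$, use $G=E$, at cost $O((n/\sqrt b)\log n)$. □

### 4.3 ORDERING THE BLOCKS

We build the final formula from the outside in, keeping a set $\Lambda\subseteq E$ of undecided blocks. Define

$$\phi(\Lambda)=\min\{c(S):w(S\cap\Lambda)=w(R\cap\Lambda)\}.$$

Our goal is to bound $\phi(E)$. We say that $\Lambda$ *reduces* to $\Lambda'\subseteq\Lambda$ at *price* $p$ if $\phi(\Lambda)\le p+\phi(\Lambda')$. The prices of successive reductions add.

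**Lemma 5.** *Let $\Phi(Z)$ be built by unions and intersections from one occurrence of a variable $Z$ and fixed sets of total cost $p$. If $w(\Phi(R)\cap\Lambda)=w(R\cap\Lambda)$, then $\Lambda$ reduces to $\Lambda'=\Lambda\cap(\Phi(E)\setminus\Phi(\emptyset))$ at price $p$.*

*Proof.* For every $S$, the set $\Phi(S)\cap\Lambda$ is the disjoint union of $\Phi(\emptyset)\cap\Lambda$ and $S\cap\Lambda'$. If $S$ attains $\phi(\Lambda')$, then $\Phi(S)$ and $\Phi(R)$ have the same weight in $\Lambda$, and $c(\Phi(S))\le p+c(S)$. □

We refer to two special cases as *pinning* a set $T$. If $T\cap\Lambda\subseteq R$, then $\Lambda$ reduces to $\Lambda\setminus T$. If $R\cap\Lambda\subseteq T$, then $\Lambda$ reduces to $\Lambda\cap T$. Each has price $c(T)$. By Corollary 2(a) and its dual,

$$\text{any one block can be eliminated from }\Lambda\text{ at price }O(\sqrt n\log n).\tag{3}$$

Other blocks may be eliminated along with it.

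**Lemma 6.** *The set $E$ reduces at price $O(n^{3/4}\log n)$ to a set $\Lambda_0$ disjoint from $E^*$. This set has a linear order in which every prefix equals $P\cap\Lambda_0$ for some $P$ of cost $O(n^{3/4}\log n)$.*

*Proof.* Let $\rho=7n^{3/4}$. We grow a binary tree of subsets of $E$ with root $E$. A node with at most $\rho$ blocks is a leaf. For a node $N$ with $\nu>\rho$ blocks, write $\delta(T)=\min\{|T\cap N|,|N\setminus T|\}$, and call $T$ *sparse* if $g(T)<\rho\,\delta(T)/\nu$. We add the following candidates and their duals to the dictionary.

1. Identify $N$ with $\mathbb Z_\nu$. For $1\le j<\nu$, let $\sigma(e)$ be any of the four functions $\pm\cos(2\pi je/\nu)$ and $\pm\sin(2\pi je/\nu)$. Take a minimizer of $g(T)-\frac\rho\nu\sum_{e\in T\cap N}\sigma(e)$. These are deterministic substitutes for the random signs in [10].
2. Let $\lambda=\rho^2/(4\nu^2)$ and $g_N(T)=g(T)+\lambda|T\cap N|$. Take a minimizer $M$ of $g_N(T)-|T|/\sqrt n$. For each $u\in E$, also take a minimizer $M_u$ of $g_N$ among the sets containing $u$.

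If some candidate $T$ is sparse, give $N$ the children $N\cap T$ and $N\setminus T$, both of which are nonempty. Otherwise $N$ is a *stuck* leaf. The tree has fewer than $2n$ nodes and does not depend on $R$. A set $T$ used in passing from size $\nu$ to size $\nu'$ satisfies

$$g(T)\le\rho(\nu-\nu')/\nu\le\rho\ln(\nu/\nu').$$

The sets along any path from the root therefore cost at most $\rho\ln n$ in total.

**Stuck leaves.** Let $N$ be stuck and let $r=|R\cap N|$. By Parseval's identity,

$$\sum_{j=1}^{\nu-1}\Big|\sum_{e\in R\cap N}\exp(2\pi\mathrm i\,je/\nu)\Big|^2=r(\nu-r)\ge\nu\,\delta(R)/2.$$

Hence some $\sigma$ has sum at least $\sqrt{\delta(R)}/2$ over $R\cap N$. Each $\sigma$ has entries in $[-1,1]$ and total sum zero, so its sum over $T\cap N$ is at most $\delta(T)$. A negative minimum in item 1 would thus give a sparse candidate. It follows that $1\ge g(R)\ge\rho\sqrt{\delta(R)}/(2\nu)$, or $\delta(R)\le1/\lambda$.

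By duality, assume $\delta(R)=|R\cap N|$. Then $g_N(R)\le2$. Comparing $M$ with $R$ gives $g_N(M)\le2+\sqrt n$. Comparing $M$ with $M\cup R$ and using (1) gives $|R\setminus M|\le2\sqrt n$. For $u\in R$ we have $g_N(M_u)\le2$. So $M$ and the sets $M_u$ with $u\in R\setminus M$ cover $R$, and their $g_N$-values sum to at most $6\sqrt n$.

Each set $T$ in this cover satisfies

$$|T\cap N|\le6\sqrt n/\lambda=24\nu^2/(49n)<\nu/2.$$

As $T$ is not sparse, $|T\cap N|=\delta(T)\le g(T)\nu/\rho$. The union of the cover therefore meets $N$ in at most $6n^{3/2}/\rho\le\rho$ blocks. We pin this union at price at most $6\sqrt n$. There are at most $n/\rho$ stuck leaves, so the total price is $O(n^{3/4})$.

We also pin the sets given by Lemma 4 for $(G,H)=(E^*,E)$ and $(E,E^*)$. This eliminates $E^*$ at price $O(n^{3/4}\log n)$. Let $\Lambda_0$ be the set that remains.

**The order.** Every leaf has at most $\rho$ blocks in $\Lambda_0$. Continue dividing these by separators until single blocks remain. This adds at most $\rho$ to the cost of any path.

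At each node, put the blocks inside the dividing set $T$ first. On the node's surviving blocks, a prefix is given by $T\cap P'$ or $T\cup P''$, where $P'$ gives a prefix of the first child and $P''$ gives a prefix of the second. By induction, each prefix of $\Lambda_0$ is given by a formula that uses the sets of one path, once each. Its cost is at most $\rho(1+\ln n)$. □

For large $n$ these costs are below $n^2$. By (2),

$$\text{if }u\text{ precedes }v\text{ in }\Lambda_0,\text{ then some separator contains }u\text{ but not }v.\tag{4}$$

From now on, duality also reverses the order. The conclusions of Lemmas 3 and 6, and statement (4), are then self-dual.

### 4.4 REACHING THE EXACT SIZE

A set $Q$ can differ from $R$ in two ways: it may miss blocks of $R$, and it may contain blocks outside $R$. The next lemma cancels exactly equal weights of the two kinds. It is proved in Appendix A.

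**Lemma 7.** *Let $\Lambda\subseteq\Lambda_0$ and $c(Q)=O(n^{3/4}\log n)$. Put $A=(\Lambda\cap R)\setminus Q$ and $B=(\Lambda\cap Q)\setminus R$. Let $a$ and $b$ be positive integers bounding the weights of blocks in $A$ and $B$ respectively, with $a\le\min\{b,n^{1/4}\}$. Then $\Lambda$ reduces at price $O(n^{3/4}\log^3n)$ to a set $\Lambda'$ such that either*

*(i) $A\cap\Lambda'$ has $O(b\log n)$ blocks, or*

*(ii) every block of $B\cap\Lambda'$ has weight at most $b/2$.*

*Proof of Theorem 2.* Call a block *light* if its weight is at most $n^{1/4}$. We start with $\Lambda=\Lambda_0$ and proceed in two stages.

**Making one side light.** Take $Q=Q_0$ from Corollary 2(b). All blocks of $A$ and $B$ are then light. While both sets are nonempty, let $a$ and $b$ be their largest weights. By duality assume $a\le b$, and apply Lemma 7. In case (i), eliminate the rest of $A$ by (3), at price $O(n^{3/4}\log^2n)$. In case (ii), either $B$ becomes empty or the product of the two largest weights at least halves.

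After $O(\log n)$ rounds, $A$ or $B$ is empty, and we can pin $Q_0$. If $A$ was empty, all remaining blocks outside $R$ are light. If $B$ was empty, all remaining blocks in $R$ are light. This property persists as $\Lambda$ shrinks.

**Halving the largest weight.** If $\Lambda\cap R$ or $\Lambda\setminus R$ is empty, then $\phi(\Lambda)=0$ and we stop. Otherwise let $a$ and $b$ be the largest weights in these two sets. By duality assume $a\le b$. The first stage then gives $a\le n^{1/4}$.

Let $P_i$ be the set from Lemma 6 that gives the first $i$ blocks of $\Lambda_0$. Holding $a$ and $b$ fixed, we maintain indices $i<j$ such that

- every block of $(\Lambda\cap P_i)\setminus R$ has weight at most $b/2$, and
- $(\Lambda\cap R)\setminus P_j$ has $O(b\log n)$ blocks, with the constant from Lemma 7(i).

Initially $i=0$ and $j=|\Lambda_0|$. While $j-i>1$, apply Lemma 7 with $Q=P_l$, where $l=\lfloor(i+j)/2\rfloor$. Set $j=l$ in case (i), and $i=l$ in case (ii). Both invariants persist because $\Lambda$ only shrinks.

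After $O(\log n)$ applications, $j=i+1$. The set $X=(\Lambda\cap R)\setminus P_i$ now has $O(b\log n)$ blocks. Take $Z\supseteq X$ from Corollary 2(c) and pin $P_i\cup Z$, which contains $\Lambda\cap R$. Every remaining block outside $R$ has weight at most $b/2$. The product of the two largest weights has at least halved, so the stage ends after $O(\log n)$ such rounds.

In total we used Lemma 7 $O(\log^2n)$ times, and these uses dominate the price. Hence $\phi(E)=O(n^{3/4}\log^5n)$. Since $\tau$ is at most twice the optimum, Algorithm 1 has the stated guarantee. □

## 5 DISCUSSION

For non-negative submodular objectives and polynomially many queries, the constraint $|X|=k$ has approximation exponent $3/4$, while its monotone closure has exponent $1/2$. Any general reduction from the former to the latter, by pruning or otherwise, must therefore lose a factor $n^{1/4}$ up to logarithms. Corollary 1 shows that Theorem 2 already fails for two exact size constraints on disjoint parts.

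Our bounds leave the power of the logarithm undetermined. We have also not determined the optimal factor as a function of both $n$ and $k$ when $\min\{k,n-k\}$ is much smaller than $n$.

## References

[1] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[2] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[3] P. Erdős and A. Sárközy. Arithmetic progressions in subset sums. *Discrete Mathematics*, 102, 1992.

[4] M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] R. Iyer, S. Jegelka, and J. Bilmes. Monotone closure of relaxed constraints in submodular optimization: Connections between minimization and maximization. In *UAI*, 2014. Extended version.

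[7] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory, Series A*, 73, 1996.

[8] K. Nagano, Y. Kawahara, and K. Aihara. Size-constrained submodular minimization through minimum norm base. In *ICML*, 2011.

[9] M. Nägele, B. Sudakov, and R. Zenklusen. Submodular minimization under congruency constraints. *Combinatorica*, 39, 2019.

[10] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

[11] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

## A Proof of Lemma 7

We will remove blocks of $A$ from $R$ and add blocks of $B$ of exactly the same total weight. Prefixes of the order move most of the weight. A small number of individually controlled blocks correct the remainder. We first find many subsets of equal weight, using the sunflower argument of Erdős and Sárközy [3].

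**Lemma 8.** *Let $h=\lceil\log_2n\rceil$ and let $a\le n$ be a positive integer. Any $8ah^2$ blocks of weight at most $a$ contain $2a$ disjoint subsets of a common weight $m$, with $1\le m\le ah$.*

*Proof.* There are at least $(8ah)^h$ subsets of size $h$, and they have at most $ah\le4^h$ possible weights. So at least $(2ah)^h>h!\,(2a-1)^h$ of them have the same weight.

By the sunflower lemma [2], any family of more than $h!\,(\ell-1)^h$ sets of size $h$ contains $\ell$ sets whose pairwise intersections all coincide. Take $\ell=2a$ and delete the common intersection. □

**Switches.** Scan $A$ from last to first in the order of $\Lambda_0$. Some blocks will be declared *switches*. For a switch $u$, let $Z_u$ be the intersection of

- the subset of $R$ given by Corollary 2(a),
- the set $C_u$ of Lemma 3, and
- for each previously chosen switch $v$, a separator containing $u$ but not $v$, which exists by (4).

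The scan *skips* every block lying in a previously constructed $Z_u$. Thus $u\in Z_u\subseteq R$, and $Z_u$ contains no other switch. Replacing $C_u$ by $C_u-u$ gives a formula for $Z_u-u$. If there are $K$ switches, both $Z_u$ and $Z_u-u$ cost $O(\sqrt n\log n+K)$.

The first $8ah^2$ blocks that are not skipped become *initial switches*. If the scan ends before that many are found, then $\bigcup_uZ_u$ covers $A$. Pinning it gives (i) within the stated price. Otherwise Lemma 8 gives $2a$ disjoint groups of initial switches, each of weight $m\le ah$.

Continue the scan with $\Sigma=\{0\}\subseteq\mathbb Z_m$. A block $e$ that is not skipped is *passed* if $\Sigma+w(e)=\Sigma$. Otherwise it becomes a *residue switch*, and we replace $\Sigma$ by $\Sigma\cup(\Sigma+w(e))$. At all times, $\Sigma$ is the set of subset sums modulo $m$ of the residue switches chosen so far. It grows with each one, so there are fewer than $m$ residue switches.

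The stabilizer $\{z:\Sigma+z=\Sigma\}$ is a subgroup of $\mathbb Z_m$, generated by a positive divisor of $m$. It is contained in $\Sigma$ because $0\in\Sigma$, and it can only grow during the scan.

When the scan ends, let $F=\bigcup_uZ_u$. List the blocks of $A\setminus F$ in scanning order as $e_1,\dots,e_p$. All of them were passed. Let $d_i$ be the divisor of $m$ that generated the stabilizer when $e_i$ was passed, and let $d_0=m$. Then

$$d_i\mid w(e_i)\qquad\text{and}\qquad d_i\mid d_{i-1}\qquad(1\le i\le p).$$

Write $x_i=w(e_1)+\dots+w(e_i)$, with $x_0=0$.

**Removals.** Let $e_0$ denote the last initial switch scanned. Choose $0\le i\le p$ and a set $J$ of switches scanned no later than $e_i$. Let $P$ be the set from Lemma 6 that gives the blocks strictly preceding $e_i$ in the order. Put

$$L=F\setminus J\subseteq R,\qquad U=Q\cup P\supseteq Q.$$

Replacing $R$ by $L\cup(U\cap R)$ removes from $R\cap\Lambda$ exactly $J$ and $e_1,\dots,e_i$. The blocks of $A$ in $U\setminus L$ are $e_{i+1},\dots,e_p$. We call $(L,U)$ a *removal* of weight $x_i+w(J)$ that *leaves* these blocks.

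The set $L$ is the union of $Z_u-u$ over $u\in J$ and of $Z_u$ over the other switches. There are $K=O(n^{1/4}\log^2n)$ switches, so $c(L)+c(U)=O(n^{3/4}\log^3n)$.

**Claim 1.** *Let $0\le i\le p$. If $d_i\mid x$ and $x_i+ma\le x\le x_p+ma$, then some removal of weight $x$ leaves at most $p-i$ blocks.*

*Proof.* Take the largest $l\ge i$ with $x_l+ma\le x$. Then $ma\le x-x_l<ma+a$. The number $d_l$ divides both $x$ and $x_l$. So the residue of $x-x_l$ belonged to the stabilizer, and hence to $\Sigma$, just after $e_l$ was scanned.

Choose residue switches scanned by then whose total weight $r$ satisfies $r\equiv x-x_l\pmod m$. Since $r<ma$, we have $x-x_l-r=jm$ with $0<j\le2a$. Use the index $l$, and let $J$ consist of these residue switches and $j$ groups of initial switches. □

**Additions.** Perform the dual scan on $B$, from first to last. Use the same modulus $m$, a new set $\Sigma=\{0\}$, and no initial switches. This produces fewer than $m$ switches and a set $F'\supseteq R$ dual to $F$. List the blocks of $B\cap F'$ in scanning order as $e'_1,e'_2,\dots$. Let $y_j$ be the weight of the first $j$ of them, and let $W$ be their total weight.

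For each $j\ge1$ and each set $J'$ of switches scanned before $e'_j$, the dual of a removal is a pair $L'\subseteq Q$, $U'\supseteq R$ of total cost $O(n^{3/4}\log^3n)$. Replacing $R$ by $U'\cap(L'\cup R)$ adds to $R\cap\Lambda$ exactly $J'$ and $e'_1,\dots,e'_j$. We call this an *addition*. It leaves the blocks of $B$ in $U'\setminus L'$, whose total weight is $W-y_j$.

**Claim 2.** *If $d\mid m$ and $0<z\le W$, then some addition has weight $y$ with $d\mid y$ and $z\le y<z+db$, and leaves weight at most $W-z$.*

*Proof.* Take the least $j$ with $y_j\ge z$, so that $y_j<z+b$. The residue of $-y_j$ belonged to the stabilizer when $e'_j$ was passed. Hence some set $J'$ of earlier switches satisfies $d\mid y_j+w(J')$.

Any $d$ integers contain a nonempty subcollection whose sum is divisible by $d$. An inclusion-minimal such $J'$ therefore has fewer than $d$ members. Take $y=y_j+w(J')$. □

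**Cancellation.** Suppose a removal and an addition have the same weight, and define

$$\Phi(Z)=L\cup\big(U\cap U'\cap(L'\cup Z)\big).$$

Since $R\subseteq U'$ and $L'\subseteq Q\subseteq U$, we have $\Phi(R)=L\cup(U\cap R)\cup(U'\cap L')$. The last term lies in $Q$, so it restores no removed block. Therefore $w(\Phi(R)\cap\Lambda)=w(R\cap\Lambda)$.

By Lemma 5, $\Lambda$ reduces at price $O(n^{3/4}\log^3n)$ to $\Lambda\cap(U\setminus L)\cap(U'\setminus L')$. The only blocks of $A$ and $B$ that can remain are those left by the removal and the addition. We now choose their common weight.

Let $\ell=(b+1)(1+\lfloor\log_2m\rfloor)=O(b\log n)$. If $p<\ell$, pinning $F$ gives (i). Otherwise, the divisors $d_i$ take at most $1+\lfloor\log_2m\rfloor$ values, each on an interval of indices. Among the last $\ell$ indices there is therefore a run $d_i=\dots=d_{i+b}=d$. In particular, $p-i<\ell$ and $x_p-x_i\ge db$. Put $z=x_i+ma$. There are three cases.

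1. **$W\ge z$.** Claim 2 gives an addition of weight $y$ with $d\mid y$ and $x_i+ma\le y<x_p+ma$. Claim 1 gives a removal of the same weight that leaves fewer than $\ell$ blocks. Cancelling them gives (i).
2. **$m(a+b)\le W<z$.** Apply Claim 2 with divisor $m$ and target $W-mb$. The addition has weight $y$ with $m\mid y$ and $ma\le y<W<x_p+ma$. Claim 1 with index $0$ gives a matching removal. After cancellation, the blocks of $B$ that remain have total weight at most $mb$.
3. **$W<m(a+b)$.** Pin $F'$. The blocks of $B$ that remain have total weight $W<2mb$.

In the last two cases, at most $4m$ blocks of weight greater than $b/2$ remain in $B$. Eliminate them by (3), at total price $O(m\sqrt n\log n)=O(n^{3/4}\log^2n)$. This gives (ii) and completes the proof. □
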